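\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\var}{{\rm var}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\Gap}{{\rm Gap}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{How large is the asymptotic variance of random-walk Metropolis\\ on a log-concave target?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a stationary Gaussian random-walk Metropolis chain with an arbitrary log-concave target waits on average at most $\alpha^{-14}$ steps for its first acceptance, where $\alpha$ is its average acceptance rate. The bound does not involve the dimension, the step size or any smoothness of the target, and it has no analogue for higher moments. Together with a gap estimate for the jump chain, it shows that the largest asymptotic variance of a bounded function is of order $1+\Lambda/\sigma^{2}$, up to powers of $\alpha$, where $\sigma$ is the step size and $\Lambda$ is the Poincar\'e constant of the target. This holds even when the chain has no spectral gap. For uniform targets on convex bodies, the asymptotic variance of each function bounded by one equals that of an explicit diffusion, up to an additive error controlled by $\alpha$ alone.
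\end{abstract}

\section{Introduction}

Let $\pi=e^{-U}$ be a log-concave probability density on $\R^{d}$, and write $\pi$ also for the corresponding measure. The potential $U$ is convex and lower semicontinuous. It need not be differentiable or strictly convex, and it may equal $+\infty$ outside a convex set. From a state $x$, the random-walk Metropolis (RWM) chain $(X_{n})_{n\geq1}$ with step size $\sigma>0$ proposes $x+\sigma Z$, where $Z\sim N(0,I_{d})$, and accepts with probability $1\wedge\pi(x+\sigma Z)/\pi(x)$. We write $P$ for its kernel and set
\[
\varrho(x):=\E\left[1\wedge\frac{\pi(x+\sigma Z)}{\pi(x)}\right],\qquad\alpha:=\pi(\varrho).
\]
The acceptance rate $\alpha$ is the limiting fraction of accepted proposals, and can be read off any long run. The accuracy of the ergodic averages of $f\in L^{2}(\pi)$ is measured by
\[
\var(f,P):=\lim_{n\to\infty}\frac{1}{n}\var\left\{\sum_{i=1}^{n}f(X_{i})\right\},\qquad X_{1}\sim\pi,
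\]
which, when finite, is the variance in a central limit theorem \citep{KV}.

Optimal scaling theory \citep{RGG,NRY} suggests that for fixed $\alpha$ the chain resembles a diffusion run at speed $\sigma^{2}$. The slowest averages should then have asymptotic variance of order $\Lambda/\sigma^{2}$, where $\Lambda$ is the Poincar\'e constant of $\pi$. That theory concerns limits along special sequences of targets. A non-asymptotic statement was obtained by \citet{ALPW} for smooth, strongly convex $U$, and has been extended by \citet{LiuTong}, \citet{Power} and \citet{Direct}. These works bound the spectral gap of $P$, which never exceeds the essential infimum of $\varrho$. They therefore need the acceptance probability to be bounded below at \emph{every} state. Log-concavity gives no such bound: on the cube the gap is at most $2^{-d}$ for every $\sigma$, and in the plane it can be zero (Example~\ref{ex:nogap}).

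General log-concave targets are treated in the literature on geometric random walks, through the ``speedy walk'' of accepted moves \citep{KLS97,LV07,LeeVempala} or through proximal samplers \citep{KVZ,KookVempala}. The guarantees there concern convergence in distribution, typically from a warm start. The states at which $\varrho$ is tiny are discarded as an exceptional set, or are absorbed in a failure probability. An asymptotic variance allows neither device, because a very rare state can dominate it if the chain stays there for long enough \citep{Roberts99}.

This effect is made exact by \citet{DL}, who extend a result of \citet{DPDK}. Write $P(x,\cdot)=\varrho(x)\tilde{P}(x,\cdot)+[1-\varrho(x)]\delta_{x}$. The jump kernel $\tilde{P}$ is reversible with respect to $\tilde{\pi}:=\varrho\pi/\alpha$. Their Theorem~1 states that, for $f\in L_{0}^{2}(\pi)$, $\var(f,P)$ is finite exactly when $\pi(f^{2}/\varrho)$ and $\var(f/\varrho,\tilde{P})$ are both finite, and that then
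\begin{equation}
\var(f,P)=\pi(f^{2}/\varrho)-\pi(f^{2})+\alpha\,\var(f/\varrho,\tilde{P}).\label{eq:DL}
\end{equation}
For the independence sampler they show that $\Gap(\tilde{P})\geq\alpha$ and compute $\varrho$ up to constants, which settles that case. For RWM no usable expression for $\varrho$ is available. Even for bounded $f$, (\ref{eq:DL}) calls for an upper bound on the mean holding time $\pi(1/\varrho)$, whereas what one observes is $\pi(\varrho)$.

Our first main result is that log-concavity reverses Jensen's inequality between these two quantities:
\[
\alpha^{-1}\leq\pi(1/\varrho)\leq\alpha^{-14}
\]
for every $d$, $\pi$ and $\sigma$. We know of no earlier bound on $\pi(1/\varrho)$ in terms of $\alpha$ alone, even for uniform targets. The inequality is delicate. It fails for every higher moment of $1/\varrho$, and it fails for Crank--Nicolson proposals. We then bound the gap of $\tilde{P}$, and deduce that
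\[
c\left(\frac{1}{\alpha}+\frac{\Lambda}{\sigma^{2}}\right)\leq\sup_{|f|\leq1}\var(f,P)\leq\frac{C}{\alpha^{15}}\left(1+\frac{\Lambda}{\sigma^{2}}\right)
\]
with universal constants. Thus the order predicted by diffusion limits is correct for all log-concave targets, in every dimension, whenever the \emph{average} acceptance rate is bounded below. A similar result holds for Lipschitz functions. For uniform targets we obtain the asymptotic variance of each individual function, with the exact leading constant. The exponents of $\alpha$ are not claimed to be optimal.

We end this section with notation and the facts we use. The letters $c,C$ denote positive universal constants that may change from line to line, and $C_{k}$ depends only on $k$. The density of $Z$ is $\varphi$, and $L_{0}^{2}(\mu)$ is the space of centred functions in $L^{2}(\mu)$. For a $\mu$-reversible kernel $\Pi$, we write $\mathcal{E}_{\Pi}(g):=\langle g,(I-\Pi)g\rangle_{\mu}$ and $\Gap(\Pi):=\inf_{g}\mathcal{E}_{\Pi}(g)/\var_{\mu}(g)$. We recall from \citet{CPS} that
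\begin{equation}
\var(f,\Pi)=2\sup_{g\in L^{2}(\mu)}\left\{2\mu(fg)-\mathcal{E}_{\Pi}(g)\right\}-\mu(f^{2}),\qquad f\in L_{0}^{2}(\mu).\label{eq:variational}
\end{equation}
The Poincar\'e constant $\Lambda(\mu)$ is the least number such that $\var_{\mu}(g)\leq\Lambda(\mu)\mu(|\nabla g|^{2})$ for all Lipschitz $g$, and $\Lambda:=\Lambda(\pi)$. For log-concave $\mu$ it is finite. By the recent resolution of the Kannan--Lov\'asz--Simonovits conjecture \citep[see][]{BKL}, it is within a universal factor of the largest eigenvalue of the covariance matrix. That result makes our bounds easy to interpret, but our proofs do not use it. They use the following, in which $\mu$ and $\nu$ are log-concave probability densities.
\begin{enumerate}
\item[(F1)] If $h_{0},h_{1},h\geq0$ are measurable, $\varepsilon\in(0,1)$ and $h((1-\varepsilon)a+\varepsilon b)\geq h_{0}(a)^{1-\varepsilon}h_{1}(b)^{\varepsilon}$ for all $a,b$, then $\int h\geq(\int h_{0})^{1-\varepsilon}(\int h_{1})^{\varepsilon}$. Marginals of log-concave functions are log-concave \citep{Prekopa}.
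\item[(F2)] If $\mu$ is a log-concave function times a $N(x,\sigma^{2}I_{d})$ density, then $\Lambda(\mu)\leq\sigma^{2}$. In particular its covariance is at most $\sigma^{2}I_{d}$ \citep{BL}.
\item[(F3)] If $h$ is $1$-Lipschitz, then $\mu(\exp\{c|h-\mu(h)|/\sqrt{\Lambda(\mu)}\})\leq C$ \citep{GM}. Conversely, $\Lambda(\mu)\leq C\sup_{h}\mu(|h-\mu(h)|)^{2}$, the supremum being over $1$-Lipschitz $h$ \citep[Theorem~1.5]{Milman}.
\item[(F4)] If $\int\mu\wedge\nu\geq\varepsilon$, then $\Lambda(\nu)\leq C\varepsilon^{-4}\log^{2}(1+1/\varepsilon)\Lambda(\mu)$ \citep[Theorems~1.5 and~5.5]{Milman}.
\end{enumerate}
Rescaling space by $1/\sigma$ turns $\sigma$ into $1$ and $\Lambda$ into $\Lambda/\sigma^{2}$, and leaves $\alpha$ unchanged. We take $\sigma=1$ in proofs whenever this is convenient. A general Gaussian proposal covariance is covered in the same way, by a linear change of variables.

\section{The mean holding time}\label{sec:holding}

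\subsection{A reverse Jensen inequality}

Started at $x$, the chain waits a geometric time with mean $1/\varrho(x)$ for its first acceptance. The following theorem bounds the average of this mean at stationarity.

\begin{thm}\label{thm:holding}
For every log-concave $\pi$ and every $\sigma>0$,
\[
\alpha^{-1}\leq\pi(1/\varrho)\leq\alpha^{-14}.
\]
\end{thm}

Let $\sigma=1$. We decompose $P$ over the level sets of $U$, as is usual in comparisons with slice sampling \citep[e.g.][]{RU}. For $t>\min U$ the set $K_{t}:=\{U\leq t\}$ is a convex body, and all integrals in $t$ below are over this range. We have
\begin{equation}
\pi(x)\wedge\pi(y)=\int e^{-t}\one_{K_{t}}(x)\one_{K_{t}}(y)\dd t.\label{eq:levels}
\end{equation}
Define $\ell_{s}(y,t):=\Prob(y+sZ\in K_{t})$ for $s>0$. Fubini's theorem and (\ref{eq:levels}) give
\begin{equation}
\iint e^{-t}\ell_{s}(y,t)\dd y\dd t=1,\qquad\iint e^{-t}\ell_{1/\sqrt{2}}(y,t)^{2}\dd y\dd t=\alpha.\label{eq:masses}
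\end{equation}
They also give $\varrho(x)=\int_{U(x)}^{\infty}e^{U(x)-t}\ell_{1}(x,t)\dd t$. By Jensen's inequality, for measurable $h\geq0$,
\begin{equation}
\pi(h/\varrho)\leq\int e^{-t}\int_{K_{t}}\frac{h(x)}{\ell_{1}(x,t)}\dd x\dd t.\label{eq:slices}
\end{equation}

The first lemma bounds the inner integral. For $h=1$, the bound is a rescaled Wills functional of the body, in the form given by \citet{Hadwiger}.

\begin{lem}\label{lem:wills}
Let $K$ be a convex body and $\ell(y):=\Prob(y+Z\in K)$. Let $\nu_{y}$ be the law of $y+Z$ conditioned to lie in $K$, and let $m(y)$ be its mean. For measurable $h\geq0$,
\[
\int_{K}\frac{h(x)}{\ell(x)}\dd x\leq\int_{\R^{d}}e^{-|y-m(y)|^{2}/6}\,\nu_{y}(h)\dd y.
\]
Since $m(y)\in K$, it follows that $\int_{K}\ell^{-1}\leq\int_{\R^{d}}e^{-\dist(y,K)^{2}/6}\dd y$.
\end{lem}

\begin{proof}
The function $F:=-\log\ell$ is smooth, and is convex by (F1). Differentiating under the integral gives $\nabla F(y)=y-m(y)$ and $\nabla^{2}F(y)=I_{d}-\cov(\nu_{y})$. Hence $0\preceq\nabla^{2}F\preceq I_{d}$. Fix $x\in K$ and put
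\[
Y:=x+Z,\qquad\Delta:=\E F(Y)-F(x),\qquad b:=\E\nabla F(Y).
\]
We show that $\Delta$ controls both the variance and the mean of $\nabla F(Y)$.

A convex function with $1$-Lipschitz gradient satisfies
\[
F(y)\geq F(x)+\nabla F(x)\cdot(y-x)+\tfrac{1}{2}|\nabla F(y)-\nabla F(x)|^{2}
\]
\citep[Theorem~2.1.5]{Nesterov}. Taking expectations at $y=Y$,
\begin{equation}
\E|\nabla F(Y)-b|^{2}\leq\E|\nabla F(Y)-\nabla F(x)|^{2}\leq2\Delta.\label{eq:gradvar}
\end{equation}

Since $K$ is convex and contains $x$, the event $x+\sqrt{2}Z\in K$ implies $x+Z\in K$. Therefore $\ell(x)\geq\Prob(x+\sqrt{2}Z\in K)=\E\ell(Y)$. For any $v\in\R^{d}$, a shift of the Gaussian, Jensen's inequality and $\nabla^{2}F\preceq I_{d}$ now give
\[
-F(x)\geq\log\E\left[\ell(Y+v)e^{-v\cdot Z-|v|^{2}/2}\right]\geq-\E F(Y+v)-\tfrac{1}{2}|v|^{2}\geq-\E F(Y)-v\cdot b-|v|^{2}.
\]
The choice $v=-b/2$ yields $|b|^{2}\leq4\Delta$. With (\ref{eq:gradvar}), we obtain $\E|\nabla F(Y)|^{2}\leq6\Delta$, that is,
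\[
F(x)\leq\E\left[F(Y)-\tfrac{1}{6}|\nabla F(Y)|^{2}\right].
\]
Exponentiating and applying Jensen's inequality once more,
\[
\frac{1}{\ell(x)}\leq\int\frac{\varphi(y-x)}{\ell(y)}e^{-|y-m(y)|^{2}/6}\dd y.
\]
Multiply by $h(x)$ and integrate over $K$, using $\nu_{y}({\rm d}x)=\one_{K}(x)\varphi(y-x)\dd x/\ell(y)$.
\end{proof}

The second lemma says that when the acceptance rate is not small, the level sets cannot be much smaller than their neighbourhoods.

\begin{lem}\label{lem:PL}
Let $\sigma=1$. For every $\kappa>0$,
\[
W(\kappa):=\iint e^{-t}e^{-\dist(y,K_{t})^{2}/\kappa}\dd y\dd t\leq\alpha^{-(2\kappa+2)}.
\]
\end{lem}

\begin{proof}
Put $s:=1/\sqrt{2}$, $\varepsilon:=1/(2\kappa+3)$ and $p:=2(1-\varepsilon)>1$. Take two points $(w,t_{1})$ and $(y,t_{2})$, and let
\[
(z,t):=(1-\varepsilon)(w,t_{1})+\varepsilon(y,t_{2}).
\]
Let $x$ be the point of $K_{t_{2}}$ nearest to $y$, and set $D:=|y-x|$ and $v:=\varepsilon(y-x)/(1-\varepsilon)$. Then
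\[
z+(1-\varepsilon)sZ=(1-\varepsilon)(w+v+sZ)+\varepsilon x.
\]
Convexity of $U$ gives $(1-\varepsilon)K_{t_{1}}+\varepsilon K_{t_{2}}\subseteq K_{t}$, and so
\begin{equation}
\ell_{(1-\varepsilon)s}(z,t)\geq\ell_{s}(w+v,t_{1}).\label{eq:shrink}
\end{equation}
We remove the shift $v$ by the Gaussian case of the Harnack inequality of \citet{Wang}. By H\"older's inequality,
\[
\ell_{s}(w,t_{1})=\E\left[\one_{K_{t_{1}}}(w+v+sZ)e^{-v\cdot Z/s-|v|^{2}/(2s^{2})}\right]\leq\ell_{s}(w+v,t_{1})^{1/p}\exp\left\{\frac{|v|^{2}}{2(p-1)s^{2}}\right\}.
\]
Our choice of parameters gives
\[
\frac{p|v|^{2}}{2(p-1)s^{2}}=\frac{2\varepsilon^{2}D^{2}}{(1-2\varepsilon)(1-\varepsilon)}=\varepsilon D^{2}\frac{2\kappa+3}{(2\kappa+1)(\kappa+1)}\leq\frac{\varepsilon D^{2}}{\kappa}.
\]
Combining the last two displays with (\ref{eq:shrink}),
\[
e^{-t}\ell_{(1-\varepsilon)s}(z,t)\geq\left[e^{-t_{1}}\ell_{s}(w,t_{1})^{2}\right]^{1-\varepsilon}\left[e^{-t_{2}}e^{-\dist(y,K_{t_{2}})^{2}/\kappa}\right]^{\varepsilon}.
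\]
Apply (F1) on $\R^{d+1}$, extending the three functions by zero to $t\leq\min U$. By (\ref{eq:masses}), this gives $1\geq\alpha^{1-\varepsilon}W(\kappa)^{\varepsilon}$, and $(1-\varepsilon)/\varepsilon=2\kappa+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holding}]
The lower bound is Jensen's inequality. By (\ref{eq:slices}) and Lemmas~\ref{lem:wills} and~\ref{lem:PL}, $\pi(1/\varrho)\leq W(6)\leq\alpha^{-14}$.
\end{proof}

\subsection{Limits of the inequality}

The upper bound cannot be replaced by $C/\alpha$. Indeed, $\alpha\,\pi(1/\varrho)>1$ for the uniform distribution on an interval, and for the $d$-dimensional cube with the same $\sigma$ this quantity is raised to the power $d$. The next example shows that the first moment of $1/\varrho$ is the last one that $\alpha$ controls.

\begin{example}\label{ex:pyramid}
Let $k\geq1$, $N>1$, and let $\pi$ be uniform on the pyramid
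\[
\{(x,y)\in\R\times\R^{k}:0\leq x\leq N,\ y\in[0,x/N]^{k}\}.
\]
Then $u=x/N$ has density $(k+1)u^{k}$ on $[0,1]$. Fix $\sigma$ and let $N\to\infty$. Given $u$, the mean acceptance probability converges to that of the cube $[0,u]^{k}$, which is at least $1-k\sigma/u$. Hence $\lim\alpha\geq1-(k+1)\sigma$, which is as close to $1$ as we wish for small $\sigma$. The set $A:=\{x\leq1\}$ has probability $N^{-k-1}$, and on $A$,
\[
\varrho\leq N^{-k}\sigma^{-k}\E(1+\sigma|Z_{1}|)^{k}.
\]
So $\pi(\varrho^{-p})$ is at least a constant multiple of $N^{k(p-1)-1}$. For any $p>1$, this is unbounded once $k>1/(p-1)$.
\end{example}

The theorem also depends on the proposal being a random walk. The following example concerns the Crank--Nicolson sampler \citep{CRSW}, and uses polytopes with many facets of the kind studied by \citet{Nazarov}.

\begin{example}\label{ex:pcn}
Choose $a_{n}>0$ and $b_{n}$ so that the maximum of $n$ independent standard normal variables is at most $b_{n}+a_{n}v$ with limiting probability $\exp(-e^{-v})$. Let $\pi$ be the standard Gaussian law on $\R^{1+n}$ conditioned on the convex set
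\[
K:=\left\{x:\max_{1\leq i\leq n}x_{i}\leq b_{n}+a_{n}R(x_{0}-R)\right\},\qquad R>0.
\]
The sampler proposes $\sqrt{1-\beta^{2}}\,x+\beta Z$, with $\beta\in(0,1)$, and accepts when the proposal lies in $K$. Define $\varrho$ and $\alpha$ accordingly. Let $\gamma:=N(0,1)$, $G(u):=\exp(-e^{-R(u-R)})$ and $G_{\beta}(u):=\E G(\sqrt{1-\beta^{2}}\,u+\beta Z_{1})$.

Let $X$ be standard Gaussian and let $n\to\infty$. Then $\Prob(X\in K\mid X_{0})\to G(X_{0})$ and $\E[\varrho(X)\mid X_{0}]\to G_{\beta}(X_{0})$. The maxima of two conditionally independent proposals from $X$ are asymptotically independent \citep{Sibuya}, so also $\E[\varrho(X)^{2}\mid X_{0}]\to G_{\beta}(X_{0})^{2}$. Hence $\varrho(X)-G_{\beta}(X_{0})\to0$ in $L^{2}$, and
\[
\alpha\to\frac{\gamma(GG_{\beta})}{\gamma(G)},\qquad\liminf_{n}\pi(1/\varrho)\geq\frac{\gamma(G/G_{\beta})}{\gamma(G)}.
\]
As $\beta\to0$, the first ratio tends to $\gamma(G^{2})/\gamma(G)$, and by Fatou's lemma the second has lower limit at least $1/\gamma(G)$. The substitution $u=R+v/R$ shows that $\gamma(G^{j})\sim\gamma_{R}/(jR)$ as $R\to\infty$ for $j=1,2$, where $\gamma_{R}$ is the standard normal density at $R$. Thus $\alpha$ can be arbitrarily close to $1/2$ while $\pi(1/\varrho)$ is arbitrarily large.
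\end{example}

\section{The jump chain}\label{sec:jump}

We now bound the gap of $\tilde{P}$. For uniform targets and small steps, estimates of this type go back to the conductance analysis of the speedy walk \citep{KLS97,LeeVempala}. We need a version that allows any convex potential and any step size.

\begin{thm}\label{thm:gap}
For every log-concave $\pi$ and every $\sigma>0$,
\[
\frac{1}{\Gap(\tilde{P})}\leq C\log^{3}(e/\alpha)\left(1+\frac{\Lambda}{\sigma^{2}}\right).
\]
\end{thm}

The proof smooths a test function by a conditional expectation, and bounds the gradient of the result by a conditional variance. This is close in spirit to analyses of the proximal sampler \citep{CCSW} and to \citet{Direct}. Since $U$ may be rough, we work on its epigraph, as do \citet{KookVempala}. Let $\sigma=1$, and let $(X,T,Y)$ have density
\[
\zeta^{-1}e^{-t}\,\one\{t\geq U(x)\}\,e^{-2(U(y)-t)_{+}}\,\varphi(y-x),
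\]
where $\zeta$ is a normalizing constant. This density is log-concave, so the law $\mu$ of $(X,T)$ is log-concave on $\R^{d+1}$. For $U(x)<\infty$,
\[
\int_{U(x)}^{\infty}e^{-t}e^{-2(U(y)-t)_{+}}\dd t=\left[\pi(x)\wedge\pi(y)\right]\left[2-e^{-(U(y)-U(x))_{+}}\right].
\]
Hence $\alpha\leq\zeta\leq2\alpha$, and
\begin{equation}
\frac{\alpha}{\zeta}\,\tilde{\pi}({\rm d}x)\tilde{P}(x,{\rm d}y)\leq\Prob(X\in{\rm d}x,Y\in{\rm d}y)\leq\frac{2\alpha}{\zeta}\,\tilde{\pi}({\rm d}x)\tilde{P}(x,{\rm d}y).\label{eq:sandwich}
\end{equation}

\begin{lem}\label{lem:smooth}
We have $1/\Gap(\tilde{P})\leq4[1+2\Lambda(\mu)]$.
\end{lem}

\begin{proof}
For $(x,t)\in\R^{d+1}$, let $Q_{x,t}$ be the law with density proportional to $e^{-2(U(y)-t)_{+}}\varphi(y-x)$. This is the conditional law of $Y$ given $(X,T)=(x,t)$. Let $g$ be bounded and measurable, and put $G(x,t):=Q_{x,t}(g)$. Then $G$ is locally Lipschitz, and almost everywhere
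\[
\nabla_{x}G=\cov_{Q_{x,t}}(g(Y),Y),\qquad\partial_{t}G=2\,\cov_{Q_{x,t}}(g(Y),\one\{U(Y)>t\}).
\]
By (F2), the covariance matrix of $Q_{x,t}$ is at most $I_{d}$, and an indicator has variance at most $1/4$. The Cauchy--Schwarz inequality therefore gives $|\nabla G|^{2}\leq2\,\var_{Q_{x,t}}(g)$. In particular $G$ is Lipschitz.

Put $A^{2}:=\E[g(X)-G(X,T)]^{2}$ and $B^{2}:=\E\,\var(g(Y)\mid X,T)$, so that $A^{2}+B^{2}=\E[g(X)-g(Y)]^{2}$. The Poincar\'e inequality for $\mu$ gives $\var_{\mu}(G)\leq2\Lambda(\mu)B^{2}$. Thus
\[
\var(g(X))\leq\left[A+\sqrt{2\Lambda(\mu)}\,B\right]^{2}\leq[1+2\Lambda(\mu)]\,\E[g(X)-g(Y)]^{2}.
\]
By (\ref{eq:sandwich}), the left side is at least $(\alpha/\zeta)\var_{\tilde{\pi}}(g)$, and the last expectation is at most $4(\alpha/\zeta)\mathcal{E}_{\tilde{P}}(g)$. Bounded functions are dense in $L^{2}(\tilde{\pi})$, so the result follows.
\end{proof}

To bound $\Lambda(\mu)$ we must control the extra coordinate $T$. Lemma~\ref{lem:PL} does this, by showing that $U$ is close to a Lipschitz function. Write $L:=\sqrt{\log(e/\alpha)}\geq1$.

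\begin{lem}\label{lem:lip}
The function $U^{\flat}(x):=\inf_{y}\{U(y)+4L|x-y|\}$ is $4L$-Lipschitz, satisfies $U^{\flat}\leq U$, and has $\int e^{-U^{\flat}}\leq4e^{2L^{2}}$.
\end{lem}

\begin{proof}
The first two claims are immediate. For $r>0$, Lemma~\ref{lem:PL} with $\kappa=r/L$ gives
\[
M(r):=\iint e^{-t}\one\{\dist(x,K_{t})\leq r\}\dd x\dd t\leq e^{r^{2}/\kappa}W(\kappa)\leq e^{3Lr+2L^{2}}.
\]
If $t\geq U(y)$ then $\dist(x,K_{t})\leq|x-y|$, so $e^{-U^{\flat}(x)}\leq\int e^{-t}e^{-4L\,\dist(x,K_{t})}\dd t$. Integrating in $x$,
\[
\int e^{-U^{\flat}}\leq\int_{0}^{\infty}4Le^{-4Lr}M(r)\dd r\leq4e^{2L^{2}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\hat{\pi}(x,t):=e^{-t}\one\{t\geq U(x)\}$. Under $\hat{\pi}$, $x$ has law $\pi$ and $t-U(x)$ is an independent standard exponential variable. Since $\zeta\geq\alpha$, we have $\mu\leq\hat{\pi}/\alpha$. By Jensen's inequality,
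\begin{equation}
\mu(\psi)\leq\log(1/\alpha)+\log\hat{\pi}(e^{\psi})\qquad\text{for every }\psi\geq0.\label{eq:transfer}
\end{equation}
Put $D(x,t):=t-U^{\flat}(x)$, which is non-negative on the support of $\hat{\pi}$. By Lemma~\ref{lem:lip},
\[
\hat{\pi}(e^{D/2})=2\pi(e^{(U-U^{\flat})/2})\leq2\pi(e^{U-U^{\flat}})^{1/2}\leq4e^{L^{2}},
\]
so (\ref{eq:transfer}) gives $\mu(D)\leq CL^{2}$.

Now let $H$ be $1$-Lipschitz on $\R^{d+1}$. The function $h(x):=H(x,U^{\flat}(x))$ is $5L$-Lipschitz, and $|H-h|\leq D$ on the support of $\mu$. By (F3) for $\pi$ and (\ref{eq:transfer}), $\mu(|h-\pi(h)|)\leq CL^{3}\sqrt{\Lambda}$. Therefore
\[
\mu(|H-\mu(H)|)\leq2\mu(|H-\pi(h)|)\leq CL^{3}(1+\sqrt{\Lambda}).
\]
The second part of (F3) gives $\Lambda(\mu)\leq CL^{6}(1+\Lambda)$, and Lemma~\ref{lem:smooth} completes the proof.
\end{proof}

The operator $\tilde{P}$ is positive. This is known \citep[see][]{DPDK}, and follows from (\ref{eq:levels}): for $\sigma=1$,
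\[
\alpha\langle g,\tilde{P}g\rangle_{\tilde{\pi}}=\iint e^{-t}\left\{\E\left[(g\one_{K_{t}})(y+Z/\sqrt{2})\right]\right\}^{2}\dd y\dd t\geq0.
\]
We can now say which averages have finite asymptotic variance.

\begin{cor}\label{cor:which}
For every $f\in L_{0}^{2}(\pi)$,
\[
\pi(f^{2}/\varrho)\leq\var(f,P)\leq C\log^{3}(e/\alpha)\left(1+\frac{\Lambda}{\sigma^{2}}\right)\pi(f^{2}/\varrho).
\]
In particular, $\var(f,P)<\infty$ if and only if $\pi(f^{2}/\varrho)<\infty$.
\end{cor}

\begin{proof}
If $\pi(f^{2}/\varrho)=\infty$, then $\var(f,P)=\infty$ by the result quoted at (\ref{eq:DL}). Otherwise $h:=f/\varrho$ lies in $L_{0}^{2}(\tilde{\pi})$, with $\alpha\tilde{\pi}(h^{2})=\pi(f^{2}/\varrho)$. On that space the spectrum of $\tilde{P}$ lies in $[0,1-\Gap(\tilde{P})]$, so
\[
\tilde{\pi}(h^{2})\leq\var(h,\tilde{P})\leq\left[2/\Gap(\tilde{P})-1\right]\tilde{\pi}(h^{2}).
\]
Substitute in (\ref{eq:DL}), and use $\pi(f^{2})\leq\pi(f^{2}/\varrho)$ and Theorem~\ref{thm:gap}.
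\end{proof}

\section{The size of the asymptotic variance}\label{sec:size}

\subsection{Bounded functions}

Define $V(P):=\sup\{\var(f,P):|f|\leq1\}$. This governs, for instance, how accurately the chain estimates probabilities of events.

\begin{thm}\label{thm:bounded}
For every log-concave $\pi$ and every $\sigma>0$,
\[
c\left(\frac{1}{\alpha}+\frac{\Lambda}{\sigma^{2}}\right)\leq V(P)\leq\frac{C}{\alpha^{15}}\left(1+\frac{\Lambda}{\sigma^{2}}\right).
\]
\end{thm}

\begin{lem}\label{lem:lower}
If $f\in L_{0}^{2}(\pi)$ and $g$ is $1$-Lipschitz, then $\var(f,P)\geq2\pi(fg)^{2}/\sigma^{2}$.
\end{lem}

\begin{proof}
Log-concavity gives $\pi(x)\wedge\pi(x+\sigma z)\leq\pi(x+u\sigma z)$ for $u\in[0,1]$. Hence
\begin{align*}
\mathcal{E}_{P}(g) & =\frac{1}{2}\iint\varphi(z)\,[\pi(x)\wedge\pi(x+\sigma z)]\,[g(x+\sigma z)-g(x)]^{2}\dd x\dd z\\
 & \leq\frac{\sigma^{2}}{2}\int_{0}^{1}\iint\varphi(z)\,\pi(x+u\sigma z)\,[z\cdot\nabla g(x+u\sigma z)]^{2}\dd x\dd z\dd u=\frac{\sigma^{2}}{2}\pi(|\nabla g|^{2})\leq\frac{\sigma^{2}}{2}.
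\end{align*}
Optimizing (\ref{eq:variational}) over multiples of $g$ gives $\var(f,P)+\pi(f^{2})\geq4\pi(fg)^{2}/\sigma^{2}$. Finally, $\pi(f^{2})\leq\var(f,P)$ by Corollary~\ref{cor:which}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
If $|f|\leq1$, Theorem~\ref{thm:holding} gives $\pi([f-\pi(f)]^{2}/\varrho)\leq4\alpha^{-14}$. The upper bound follows from Corollary~\ref{cor:which} and $\log^{3}(e/\alpha)\leq C/\alpha$.

For the lower bound, first take a centred $f$ with values $\pm1$. Corollary~\ref{cor:which} gives $V(P)\geq\pi(1/\varrho)\geq1/\alpha$. Next, by (F3) there is a $1$-Lipschitz $g$ with $\pi(g)=0$ and $\pi(|g|)^{2}\geq c\Lambda$. Lemma~\ref{lem:lower}, applied to the centred version of ${\rm sign}(g)$, gives $V(P)\geq c\Lambda/\sigma^{2}$.
\end{proof}

\begin{example}\label{ex:nogap}
Testing with indicators of small sets shows that $\Gap(P)\leq\operatorname{ess\,inf}\varrho$. For the uniform distribution on $[0,1]^{d}$, a neighbourhood of a vertex gives $\Gap(P)\leq2^{-d}$. For $\sigma=1/d$, however, a union bound gives $\alpha\geq1/5$, and $\Lambda$ does not depend on $d$. So $V(P)$ is of order $d^{2}$.

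In the plane, let $U(x,y)$ equal $x^{2}/(1-|y|)$, up to an additive constant, on the strip $|y|<1$, and let $\pi$ vanish outside the strip. This potential is convex. For any $\sigma$, dominated convergence gives $\varrho(x,0)\to0$ as $x\to\infty$, and $\varrho$ is continuous on the strip. Hence $\Gap(P)=0$, and some square-integrable function has infinite asymptotic variance \citep{RR}. Theorem~\ref{thm:bounded} applies regardless.
\end{example}

\begin{rem}
When $U$ is $m$-strongly convex with $M$-Lipschitz gradient and $\sigma^{2}=1/(Md)$, \citet{ALPW} show that $\var(f,P)\leq C(M/m)d\,\pi(f^{2})$. In that setting $\alpha\geq c$ and $\Lambda\leq1/m$, so Theorem~\ref{thm:bounded} recovers this order for bounded $f$. In our generality the supremum norm cannot be replaced by an $L^{r}$ norm for any $r\in[2,\infty)$. To see this, take $f=\one_{A}-\pi(A)$ in Example~\ref{ex:pyramid}. By Corollary~\ref{cor:which}, $\var(f,P)$ is at least a constant multiple of $N^{-1}$. On the other hand, $\Lambda\leq C(N^{2}+k)$ by the diameter bound, and $\pi(|f|^{r})\leq2N^{-k-1}$. Hence $\var(f,P)/[(1+\Lambda/\sigma^{2})\pi(|f|^{r})^{2/r}]\to\infty$ whenever $k+1>3r/2$.
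\end{rem}

\begin{rem}
The upper bounds also hold at finite times. Since $\tilde{P}$ is positive, so is $P$, and therefore $n^{-1}\var\{\sum_{i=1}^{n}f(X_{i})\}\leq\var(f,P)$ for all $n$ at stationarity. If the law of $X_{1}$ is at most $M\pi$, the mean squared error of the $n$th ergodic average is at most $M\var(f,P)/n$.
\end{rem}

\subsection{Functions of polynomial growth}

Although no $L^{r}$ norm suffices, the moments that are estimated in practice behave as well as bounded functions do.

\begin{thm}\label{thm:growth}
Let $h$ be $1$-Lipschitz with $\pi(h)=0$, and let $k\geq1$ be an integer. If $|f|\leq(1+|h|/\sqrt{\Lambda})^{k}$, then
\[
\var(f,P)\leq C_{k}\alpha^{-C_{k}}\left(1+\frac{\Lambda}{\sigma^{2}}\right).
\]
In particular every polynomial has finite asymptotic variance. Moreover, with the supremum taken over $1$-Lipschitz functions,
\[
c\Lambda\left(1+\frac{\Lambda}{\sigma^{2}}\right)\leq\sup_{f}\var(f,P)\leq C\alpha^{-C}\Lambda\left(1+\frac{\Lambda}{\sigma^{2}}\right).
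\]
\end{thm}

\begin{lem}\label{lem:dim}
We have $d\sigma^{2}\leq128\,\alpha^{-3}\Lambda$.
\end{lem}

\begin{proof}
Write $\alpha=\E\,\omega(\sigma Z)$, where $\omega(z):=\int\pi(x)\wedge\pi(x+z)\dd x$. Let $\theta:=z/|z|$, and let $a$ be the mean of $\theta\cdot x$ under $\pi$. Bound the integrand by $\pi(x)$ where $\theta\cdot x-a\leq-|z|/2$, and by $\pi(x+z)$ elsewhere. Chebyshev's inequality then gives
\[
\omega(z)\leq\pi\left(|\theta\cdot x-a|\geq|z|/2\right)\leq4\Lambda/|z|^{2}.
\]
By the Chernoff bound, $\Prob(|Z|\leq\alpha\sqrt{d}/4)\leq(\alpha\sqrt{e}/4)^{d}\leq\alpha/2$. Hence $\alpha\leq\alpha/2+64\Lambda/(\alpha^{2}\sigma^{2}d)$.
\end{proof}

\begin{lem}\label{lem:moments}
If $h$ is $1$-Lipschitz with $\pi(h)=0$ and $k\geq1$, then $\pi(|h|^{k}/\varrho)\leq C_{k}\alpha^{-C_{k}}\Lambda^{k/2}$.
\end{lem}

\begin{proof}
Let $\sigma=1$, and consider Lemma~\ref{lem:wills} for $K=K_{t}$. By (F2) and (F3), the $k$th moment of $|x-m(y)|$ under $\nu_{y}$ is at most $C_{k}d^{k/2}$. We also have
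\[
|h(x)|\leq|h(y)|+|y-m(y)|+|x-m(y)|,\qquad|y-m(y)|^{k}e^{-|y-m(y)|^{2}/12}\leq C_{k}.
\]
So (\ref{eq:slices}) and Lemma~\ref{lem:wills} give
\begin{equation}
\pi(|h|^{k}/\varrho)\leq C_{k}\int\left(|h(y)|^{k}+d^{k/2}\right)\psi(y)\dd y,\qquad\psi(y):=\int e^{-t}e^{-\dist(y,K_{t})^{2}/12}\dd t.\label{eq:psi}
\end{equation}
The map $(y,t)\mapsto\dist(y,K_{t})$ is convex, so $\psi$ is log-concave by (F1). Moreover $\psi\geq\pi$, and $w:=\int\psi\leq\alpha^{-26}$ by Lemma~\ref{lem:PL}. The probability density $\nu:=\psi/w$ satisfies $\nu\geq\pi/w$, so (F4) gives $\Lambda(\nu)\leq Cw^{6}\Lambda$. Since $\pi(h)=0$,
\[
|\nu(h)|=|\pi(h-\nu(h))|\leq w\,\nu(|h-\nu(h)|)\leq w\sqrt{\Lambda(\nu)}.
\]
By (F3), $\nu(|h|^{k})\leq C_{k}w^{4k}\Lambda^{k/2}$. Insert this and Lemma~\ref{lem:dim} in (\ref{eq:psi}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Theorem~\ref{thm:holding} and Lemma~\ref{lem:moments} give $\pi(f^{2}/\varrho)\leq C_{k}\alpha^{-C_{k}}$. Since $\pi(f)^{2}\leq\pi(f^{2}/\varrho)$, Theorem~\ref{thm:holding} gives a bound of the same form for $f-\pi(f)$. Corollary~\ref{cor:which} then proves the first claim. Polynomials are covered by taking $h(x)=|x|-\pi(|\cdot|)$, and the upper bound for Lipschitz functions is the case $f=h/\sqrt{\Lambda}$.

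For the lower bound, take the function $g$ from the proof of Theorem~\ref{thm:bounded}, which has $\pi(g^{2})\geq c\Lambda$. Then $\var(g,P)\geq\pi(g^{2})$ by Corollary~\ref{cor:which}, and $\var(g,P)\geq2\pi(g^{2})^{2}/\sigma^{2}$ by Lemma~\ref{lem:lower}.
\end{proof}

\section{Comparison with a diffusion}\label{sec:diffusion}

The preceding results concern the slowest function in a class. We finish with a statement about individual functions. For $f\in L_{0}^{2}(\pi)$, let
\[
H(f):=\sup_{g\text{ Lipschitz}}\left\{2\pi(fg)-\pi(\varrho|\nabla g|^{2})\right\}.
\]
Then $4H(f)/\sigma^{2}$ is the asymptotic variance of time averages of $f$ along the $\pi$-reversible diffusion with Dirichlet form $\frac{1}{2}\sigma^{2}\pi(\varrho|\nabla g|^{2})$. The local covariance of this diffusion is that of the proposal, multiplied by the local acceptance probability.

\begin{thm}\label{thm:diffusion}
Let $\pi$ be uniform on a convex body, $\sigma>0$ and $f\in L_{0}^{2}(\pi)$. Then
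\[
\left|\var(f,P)-\frac{4H(f)}{\sigma^{2}}\right|\leq3\pi(f^{2}/\varrho).
\]
In particular, if $|f|\leq1$, the difference is at most $3\alpha^{-14}$.
\end{thm}

\begin{proof}
The function $\varrho$ is continuous and positive on the body, so $h:=f/\varrho$ lies in $L_{0}^{2}(\tilde{\pi})$. Inner products are taken in $L^{2}(\tilde{\pi})$, and we put $N:=\alpha\langle h,h\rangle=\pi(f^{2}/\varrho)$. Define
\[
\mathcal{D}(u):=\langle u,(I-\tilde{P}^{2})u\rangle=\int\var_{\tilde{P}(x,\cdot)}(u)\,\tilde{\pi}({\rm d}x).
\]
The law $\tilde{P}(x,\cdot)$ is $N(x,\sigma^{2}I_{d})$ conditioned on the body. For $u\in L^{2}(\tilde{\pi})$, the function $\tilde{P}u$ therefore extends smoothly to $\R^{d}$, with gradient $\sigma^{-2}\cov_{\tilde{P}(x,\cdot)}(u(Y),Y)$. Applying (F2) to $\tilde{P}(x,\cdot)$ and integrating in $x$, we obtain
\begin{equation}
\mathcal{D}(g)\leq\sigma^{2}\tilde{\pi}(|\nabla g|^{2}),\qquad\sigma^{2}\tilde{\pi}(|\nabla\tilde{P}u|^{2})\leq\mathcal{D}(u),\label{eq:twosided}
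\end{equation}
for Lipschitz $g$ and $u\in L^{2}(\tilde{\pi})$.

The spectrum of $\tilde{P}$ on $L_{0}^{2}(\tilde{\pi})$ is a compact subset of $[0,1)$, so we may define
\[
B:=\alpha\langle h,(I-\tilde{P}^{2})^{-1}h\rangle=\alpha\sup_{u}\{2\langle h,u\rangle-\mathcal{D}(u)\}.
\]
Rescaling $g$ in the definition of $H$ gives
\[
H(f)/\sigma^{2}=\alpha\sup_{g}\{2\langle h,g\rangle-\sigma^{2}\tilde{\pi}(|\nabla g|^{2})\}.
\]
The first inequality in (\ref{eq:twosided}) shows that $H(f)/\sigma^{2}\leq B$. Taking $g=\tilde{P}u$ and using the second,
\[
H(f)/\sigma^{2}\geq\alpha\sup_{u}\{2\langle\tilde{P}h,u\rangle-\mathcal{D}(u)\}=\alpha\langle h,\tilde{P}^{2}(I-\tilde{P}^{2})^{-1}h\rangle=B-N.
\]

By (\ref{eq:DL}), $\var(f,P)+\pi(f^{2})=2\alpha\langle h,(I-\tilde{P})^{-1}h\rangle$. For $s\in[0,1)$ we have
\[
\frac{1}{1-s}=\frac{2}{1-s^{2}}-\frac{1}{1+s},\qquad\frac{1}{2}\leq\frac{1}{1+s}\leq1,
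\]
so $\var(f,P)+\pi(f^{2})$ lies in $[4B-2N,4B-N]$. Therefore
\[
-2N\leq\var(f,P)+\pi(f^{2})-4H(f)/\sigma^{2}\leq3N.
\]
The first claim follows from $0\leq\pi(f^{2})\leq N$, and the second from Theorem~\ref{thm:holding}.
\end{proof}

\begin{rem}
By Theorem~\ref{thm:bounded} and Lemma~\ref{lem:dim}, $V(P)\geq c\alpha^{3}d$. For a fixed acceptance rate, Theorem~\ref{thm:diffusion} therefore identifies $V(P)$ with the corresponding quantity for the diffusion up to a relative error $O(1/d)$, uniformly over all convex bodies. Diffusion limits for discontinuous targets, such as those of \citet{NRY}, assume a product structure and concern weak convergence of paths. Theorem~\ref{thm:diffusion} needs no such structure, and applies to the asymptotic variance itself.
\end{rem}

\end{document}
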